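# Logarithmic Delay in a Multicast Switch with Inter-Flow Coding and Speedup Above Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case delay of multicast traffic in an $N\times N$ crossbar switch is considered. Packets are indivisible, the speedup $s$ is fixed, and the traffic at each port exceeds the line rate by a burst of at most $\beta$ packets. For every $s>2$, a code that XORs packets of different flows is shown to guarantee delay $O(\beta+\log N)$. Once $\beta$ exceeds a constant depending on $s$, no zero-error code, linear or not, achieves a smaller order.

With fanout splitting and intra-flow coding alone, the delay at the same speedup is $\Omega\big(N^{1/(\lfloor s\rfloor^2-1)}\big)$ whenever $\beta\ge\lfloor s\rfloor$. Inter-flow coding therefore gives an exponential reduction that no constant speedup can replace. The implied constants depend on $s$, and those of the coding scheme are very large.

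As a by-product, the number of middle switches in a rearrangeable multicast three-stage Clos network, symmetric and with fanout in all stages, is determined up to an absolute constant factor.

## I. Introduction

Network coding allows the nodes of a network to send functions of the packets they hold [1]. Its benefit is usually measured in throughput. A switch must also deliver packets promptly, and its delay determines the size of its buffers. This paper measures the benefit of coding in terms of delay.

The usual way to improve a crossbar switch is *speedup*, that is, running the fabric faster than the lines. For unicast traffic, speedup 2 lets a crossbar reproduce the behavior of an output-queued switch [3], so delay need not grow with the number of ports. Multicast is harder. Marsan *et al.* [12] showed that traffic which overloads no port may be unsustainable without speedup. Koksal [11] related multicast scheduling to Clos networks and gave a scheduler with speedup $O(\log N/\log\log N)$.

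Kim, Sundararajan, Médard, Eryilmaz and Kötter [8] asked how far coding can take the place of speedup. They characterized the rate region when only packets of the same flow are combined, and bounded the speedup needed for unicasts and broadcasts. They also observed smaller delays in simulations at heavy load. They left coding across flows, and simpler scheduling algorithms, for future work.

We show that coding across flows changes how delay grows with the size of the switch. Let $\beta$ bound the burstiness of the traffic at every port, and fix the speedup $s$. The contributions are as follows.

1. Without inter-flow coding, delay is polynomial in $N$ at every constant speedup. For $s\ge2$ and $\beta\ge\lfloor s\rfloor$, it is $\Omega\big(N^{1/(\lfloor s\rfloor^2-1)}\big)$. The exponent is correct up to a factor tending to 1 as $s$ grows (Theorem 1).
2. For every $s>2$, inter-flow XOR coding guarantees delay $O(\beta+\log N)$ (Theorem 3 and Corollary 1). The inputs encode without looking at destinations, and each output finds its own connections in polynomial time.
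3. For $\beta$ above a constant depending on $s$, every zero-error code has delay $\Omega(\beta+\log N)$ (Theorem 4). For such $\beta$ and $s>2$, this gives our main result: the optimal delay is $\Theta(\beta+\log N)$ (Theorem 5).
4. Consider a three-stage Clos network with fanout in all stages and $r$ switches of $n$ terminals on each side. It needs $\Theta\big(n\min\{n,1+\sqrt{\log r/\log n}\}\big)$ middle switches to be rearrangeable for multicast (Theorem 2).

These are results about orders of growth. The constants in our code are far too large for a practical switch.

Section II gives the model and background. Section III treats switches without inter-flow coding. Section IV constructs the code, and Section V gives its scheduling algorithm. Section VI proves the lower bound for all codes, and Section VII concludes. Three lemmas are proved in the Appendix.

## II. Preliminaries

### A. Multicast switch model

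The switch has $N\ge2$ inputs and $N$ outputs. Time is divided into slots, each the length of one packet on a line. A packet has a *payload*, which is an arbitrary bit string of a fixed positive length, and a *fanout set* of outputs that *want* it. A *flow* consists of all packets with a given input and fanout set.

**Definition 1 (Speedup).** A fabric with speedup $s\ge1$ works in consecutive *steps* of duration $1/s$ slots. In a step, each input sends at most one *symbol* of the size of a payload. Each output is connected to at most one input and receives its symbol. Any number of outputs may be connected to the same input.

Connections cannot change within a step; in this sense packets are indivisible. The connections and encoding functions may depend on arrival times and fanout sets, but not on payloads. As in [8], they are known to the outputs, and control information and computation are not charged against the fabric. Decoding must be correct for all payloads.

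**Definition 2 (Burstiness).** Traffic has burstiness $\beta$, a nonnegative integer, if the following holds in every interval of $\tau$ slots. At most $\tau+\beta$ packets arrive at any one input, and at most $\tau+\beta$ of the arriving packets are wanted by any one output.

**Definition 3 (Delay).** A schedule has delay $D$ if every packet arriving in slot $t$ can be decoded, by all outputs that want it, by the end of slot $t+D$.

### B. Scheduling strategies

We compare three strategies, all of which may split the fanout of a packet over several steps.

- *No coding:* each symbol is a payload.
- *Intra-flow coding:* each symbol is a function of the payloads of one flow.
- *Inter-flow coding:* each symbol is any function of the payloads at its input. Outputs may use symbols involving packets that they do not want.

Let $D_{\rm none}\ge D_{\rm intra}\ge D_{\rm inter}$ be the smallest delays that an online scheduler of each kind can guarantee for all traffic of burstiness $\beta$. They depend on $N$, $s$ and $\beta$. Our lower bounds also hold for schedulers that know the traffic in advance.

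**Definition 4 (Batch).** A *batch of load $n$* is a set of packets, all present at the start, with at most $n$ at each input and at most $n$ wanted by each output.

**Example 1.** Every batch of load 2 can be delivered in three steps, using the simplest batch code of [6]. Input $i$ holds $a_i,b_i$ and sends $a_i$, $b_i$, $a_i\oplus b_i$. An output wanting $a_1$ and $a_2$ listens to input 1 in the first step and to input 2 in the other two. The other cases are symmetric or immediate.

Now take four inputs and one output for each pair of packets, and forbid coding. In three steps, each input sends one of its packets only once. Two of these four packets share a step, so the output wanting both fails.

The following standard argument turns batch schedules into delay guarantees.

**Lemma 1.** *Fix $\sigma<s$. If, for all $n\ge n_1$, every batch of load $n$ can be delivered in at most $\sigma n$ steps, then delay $O(\beta+n_1)$ is achievable online with the same kind of coding.*

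*Proof.* Divide time into frames of $F=\max\{n_1,\lceil(\sigma\beta+2)/(s-\sigma)\rceil\}$ slots. The arrivals of a frame form a batch of load $F+\beta$. The next frame contains at least $sF-2\ge\sigma(F+\beta)$ complete steps. The delay is therefore at most $2F$. ∎

### C. Hashing and local codes

Choosing one copy of each wanted packet, in distinct steps, is the assignment problem of cuckoo hashing [13]. Items that cannot be assigned form a *stash* [10]. Yeo [16] showed that $\Theta\big(1+\sqrt{\log(1/p)/\log n}\big)$ choices per item is the right order for placing $n$ items with failure probability $p$. Lemma 2 adapts his upper bound to random permutations. Our lower bound needs a separate argument, because a scheduler sees the traffic before it places the copies.

Batch codes [6] and their probabilistic variant [2] serve several requests from disjoint sets of stored symbols. The use of locally decodable codes for this purpose goes back to [6], and related codes were proposed for the memory banks of switches in [14]. In our problem an output may want as many packets as an input holds. The sampling argument of Katz and Trevisan [7], which we use in Section VI, prevents a constant-rate code from serving every request of that size. Our scheme instead has constant rate and fails on a given request with exponentially small probability. Its algebraic ingredient is a classical finite-geometry code, analyzed as by Guo, Kopparty and Sudan [5].

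### D. Combinatorial tools

Suppose the inputs independently place their symbols at uniformly random distinct steps among $P$ steps. For any $a$ specified symbols and any set $U$ of steps,
$$\Pr[\text{all } a \text{ symbols lie in } U]\le(|U|/P)^a.\tag{1}$$

A list of sets is a *sunflower* if all pairwise intersections equal one set, the *kernel*. Erdős and Rado [4] showed that more than $h!(k-1)^h$ distinct sets of size $h$ contain a sunflower with $k$ members. Since $k$ equal sets also form a sunflower, any list of $h!\,k^{h+1}$ sets of size $h$ contains a sunflower with $k$ members.

We also use Hall's theorem, the bound $\binom ab\le(ea/b)^b$, and Azuma's inequality. The last states that a martingale with $m$ increments, each at most $c$ in absolute value, rises by $t$ or more with probability at most $\exp(-t^2/(2mc^2))$.

## III. Delay without Inter-Flow Coding

### A. Bounds for a batch

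**Lemma 2.** *Let $d\ge3$ and $n\ge2$. Suppose each input of a batch of load $n$ sends its packets once in each of $d$ phases of $n$ steps, in independent uniformly random orders. A given output can collect all its packets except with probability at most $C_d\,n^{-(d-2)(d+1)}$, where $C_d$ depends only on $d$. For $d\ge8$, this probability is also at most $n^{1-(d-2)(d+1)}$.*

*Proof.* By Hall's theorem, failure requires $t+1$ wanted packets whose copies all lie in some $t$ steps, where $d\le t<n$. Suppose $t_i$ of these steps are in phase $i$. By (1), this event has probability at most
$$\prod_{i=1}^d(t_i/n)^{t+1}\le\big(t/(dn)\big)^{d(t+1)}.$$
There are $\binom n{t+1}\binom{dn}t\le(e^2dn^2/t^2)^{t+1}$ choices of packets and steps. The failure probability is thus at most
$$\sum_{t=d}^{n-1}\left[\frac{e^2}{d}\Big(\frac t{dn}\Big)^{d-2}\right]^{t+1}.$$

The bracket is at most $0.83\,(t/n)^{d-2}$. The sum is therefore at most $\sum_t0.83^t(t/n)^{(d-2)(d+1)}$, which gives the first bound.

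For $d\ge8$ we have $e^2/d<1$, and $(t+1)\ln(dn/t)$ increases on $d\le t\le n$. Each term is then at most $n^{-(d-2)(d+1)}$, which gives the second bound. ∎

The next pattern assigns outputs to subsets of the traffic, in the spirit of [12].

**Lemma 3.** *Let $k\ge3$, let $n$ be a positive multiple of $k$, let $0<\delta\le1$, and put $K=\lceil k^2e^kn^{k-2}/\delta\rceil$. If $N\ge2(eK)^k$, some batch of load $n$ needs more than $(k-\delta)n$ steps with intra-flow coding. Its packets can be made to arrive over $n$ slots with burstiness $k-1$.*

*Proof.* Give each of $K$ inputs packets numbered $1,\dots,n$. Divide the packets of each input into $k$ *streams* according to their number modulo $k$. For every set of $k$ of the $Kk$ streams, create an output wanting their packets. For every packet, create a further output wanting only that packet.

This uses $\binom{Kk}k+Kn\le2(eK)^k$ outputs, and the load is $n$. If packet $t$ of each input arrives in slot $t$, an output wants at most $k\lceil\tau/k\rceil\le\tau+k-1$ of the packets arriving in any $\tau$ consecutive slots.

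All fanout sets are distinct, so each symbol involves only one packet. Suppose $T=\lfloor(k-\delta)n\rfloor$ steps suffice. At each input, at most $T/k$ packets are sent $k$ or more times. Hence at least $K\delta n/k\ge ke^kn^{k-1}$ packets in total are sent at most $k-1$ times. Assign to each of them a set of $k-1$ steps containing all its transmissions.

The number of such sets is at most $(kn)^{k-1}/(k-1)!<e^kn^{k-1}$. Some $k$ packets therefore receive the same set. One output wants all of them, but it receives only $k-1$ symbols in those steps. This is a contradiction. ∎

### B. Delay is polynomial in the switch size

**Theorem 1.** *Fix $s$ and an integer $d$.*

1. *If $d\ge2$, $s<d+1$ and $\beta\ge d$, then $D_{\rm intra}=\Omega\big(N^{1/((d-1)(d+1))}\big)$ as $N\to\infty$.*
2. *If $d\ge3$ and $s>d$, then $D_{\rm none}=O\big(\beta+N^{1/((d-2)(d+1))}\big)$.*

*Proof.* For the first part, apply Lemma 3 with $k=d+1$, $\delta=\min\{1,(k-s)/2\}$, and the largest permitted $n$. Then $n=\Theta(N^{1/(k(k-2))})$. A schedule with delay $D$ uses at most $s(n+D)$ steps. Thus $s(n+D)>(k-\delta)n$, which gives $D>\delta n/s$.

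For the second part, Lemma 2 and a union bound give a schedule of $dn$ steps whenever $n^{(d-2)(d+1)}>C_dN$. Apply Lemma 1. ∎

For example, when $2<s<3$, bursts of two packets already force delay $\Omega(N^{1/3})$.

### C. Multicast Clos networks

A symmetric three-stage Clos network has $r$ input switches and $r$ output switches, each with $n$ terminals. Each of them has one link to every middle switch. We allow fanout in all stages. The network is *rearrangeable for multicast* if it can realize every assignment in which each output terminal requests at most one input terminal.

Let $m(n,r)$ be the least number of middle switches for which this holds. Earlier upper bounds are $O(n\log r)$ [9] and $O(n\log r/\log\log r)$ [15]; the latter holds even without rearrangement.

**Theorem 2.** *For all $n,r\ge2$, with absolute implied constants,*
$$m(n,r)=\Theta\Big(n\min\big\{n,\,1+\sqrt{\log_nr}\big\}\Big).$$

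*Proof.* A middle switch takes one signal from each input switch and passes one of these to each output switch. It therefore acts as one step of an $r\times r$ crossbar. Thus $m(n,r)$ is the number of steps needed for the worst batch of load $n$ without coding.

Let $d=\max\{8,\lceil\sqrt{\log_nr}\rceil+1\}$. Then $(d-2)(d+1)-1>(d-1)^2\ge\log_nr$, so Lemma 2 and a union bound give $m\le dn$. Also $m\le n^2$. Indeed, index the steps by pairs $(x,y)$, and let every input send its $x$th packet in all steps $(x,y)$. An output reads its $y$th wanted packet in a step with second coordinate $y$.

For the lower bound, put $k=\min\{n,\lfloor\sqrt{(\log_nr)/3}\rfloor\}$. If $k<3$, the trivial bound $m\ge n$ suffices. Otherwise, apply Lemma 3 with $\delta=1$ and load $k\lfloor n/k\rfloor\ge n/2$. Here $K\le n^{2k}$, so $2(eK)^k\le n^{3k^2}\le r$. Hence $m>(k-1)n/2$. ∎

## IV. An Inter-Flow Code

Theorem 1 reflects the fact that replication fails with polynomially small probability. Logarithmic delay requires an exponentially small one.

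Our code sends every packet twice, which serves all but a small fraction of the packets an output wants. It adds a few parities, arranged in levels. Each level roughly squares the fraction left unserved, and the last level leaves none.

### A. Building blocks

For $q=2^h$, let $\mathcal C_q$ be the binary linear code of all functions $\mathbb F_q^8\to\mathbb F_2$ that sum to zero on every affine line. The next lemma is known in substance [5, Theorem 1.3].

**Lemma 4.** *The dimension $k_q$ of $\mathcal C_q$ is at least $(1-\eta(h))q^8$, where $\eta(h)=(1-2^{-24})^{\lfloor h/3\rfloor}$.*

The next lemma handles outputs that want many packets from the same input.

**Lemma 5.** *Let $q$ be sufficiently large, let $n\ge q^8$, and put $M=\lceil n/k_q\rceil$. There are 20 partitions of $n$ packets, each into $M$ groups of size at most $k_q$, with the following property. For every family $\Gamma$ of at most $20q^{-1/2}M$ of the $20M$ groups, at most $|\Gamma|$ packets have all their 20 groups in $\Gamma$.*

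Both proofs are in the Appendix.

### B. Encoding

Fix $0<\varepsilon\le1/2$. Let $h_0$ be a sufficiently large integer depending only on $\varepsilon$, and let $n$ be sufficiently large in terms of $\varepsilon$ and $h_0$.

Start from $\lfloor(\log_2n)/8\rfloor$ and repeatedly halve, rounding up, until the value lies in $[h_0,2h_0)$. List the values as $h_1<\dots<h_J$ and put $q_j=2^{h_j}$. Then
$$2^{h_0}\le q_1<4^{h_0},\qquad q_j^2/2\le q_{j+1}\le q_j^2,\qquad q_J^8\le n<256\,q_J^8.\tag{2}$$

Each input pads its packets with zeros so that it has exactly $n$. For each *level* $j$, fix the partitions of Lemma 5 with $q=q_j$. Encode each group systematically with $\mathcal C_{q_j}$, bit by bit, putting zeros in unused information positions. A group together with its parities is a *block of level $j$*.

At level $j$ we have $M\le3n/q_j^8$. The total number of parities at an input is therefore at most
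$$60n\sum_{h\ge h_0}\eta(h)\le\varepsilon n.$$

Transmission takes two phases of $P=\lceil(1+\varepsilon)n\rceil\le2n$ steps each.

- In phase 1, each input sends its $n$ packets at uniformly random distinct steps.
- In phase 2, each input sends its $n$ packets and all its parities at uniformly random distinct steps.

These placements are independent across inputs and phases. The *symbols of a block* will always mean its transmissions in phase 2.

**Definition 5 (Recovery Set).** Take a packet $x$, a block of level $j$ containing it, and a line through its position in $\mathbb F_{q_j}^8$. The steps carrying the other symbols on that line form a *level-$j$ recovery set* of $x$. A set $U$ of steps *blocks $x$ at level $j$* if it meets every such set.

An output obtains $x$ by listening to the input of $x$ throughout a recovery set and taking the XOR. A level-$j$ recovery set has at most $q_j-1$ steps. Each level-$j$ block containing $x$ supplies at least $q_j^7$ pairwise disjoint recovery sets, one for each line through $x$.

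### C. Properties of the code

Fix an output that wants at most $n$ packets. Call a block *relevant* if it contains a wanted packet.

**Lemma 6.** *With probability at least $1-20J\,2^{-n}$, the following holds for every level $j$ and every set $U$ of at most $q_j^{-3/2}n$ steps. If $j<J$, then $U$ blocks at most $n/q_{j+1}^3$ wanted packets at level $j$. If $j=J$, it blocks none.*

*Proof.* Write $q=q_j$. We may assume that $U$ lies in phase 2. If $j=J$, then (2) gives $|U|<256q^{13/2}<q^7$, so $U$ cannot meet $q^7$ disjoint sets.

Let $j<J$. Call a level-$j$ block *heavy* if at least $q^7$ of its symbols are sent in $U$. All 20 level-$j$ blocks of a blocked packet are heavy.

Fix $U$ and one of the 20 partition indices. Fix $b=\lceil4n/q^7\rceil$ relevant blocks with that index, possibly at different inputs. They have no symbol in common. By (1), they are all heavy with probability at most
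$$\binom{bq^8}{bq^7}\big(q^{-3/2}\big)^{bq^7}\le\big(eq^{-1/2}\big)^{bq^7}\le16^{-n}.$$
There are at most $4^n$ sets $U$. At most $n$ blocks of the given level and index are relevant, so there are at most $2^n$ choices of blocks. Take a union bound over these choices, the indices and the levels. With the stated probability, every permitted $U$ makes fewer than $80n/q^7$ relevant blocks heavy.

Let $\Gamma_i$ be the family of heavy relevant blocks at input $i$. This input sends at most $|U|$ symbols in $U$, and each lies in at most 20 blocks of level $j$. Hence
$$|\Gamma_i|\le20|U|/q^7\le20q^{-1/2}n/q^8\le20q^{-1/2}M.$$
By Lemma 5, at most $|\Gamma_i|$ wanted packets of input $i$ are blocked. The total over all inputs is at most $80n/q^7\le n/q^6\le n/q_{j+1}^3$. ∎

Next, form a bipartite multigraph $G$ whose vertices are the $2P$ steps. Each wanted packet is an edge joining the two steps in which it is sent. Put $L=\lfloor\sqrt{q_1}/2\rfloor$.

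Call a component of $G$ *good* if it is a tree with at most $L$ vertices and its steps carry at most one symbol of each relevant level-1 block. Let $Z$ be the set of edges in components that are not good.

**Lemma 7.** *With probability $1-e^{-\Omega(n)}$, we have $|Z|\le n/(2q_1^3)$. The implied constant depends only on $\varepsilon$.*

The proof is in the Appendix.

**Definition 6 (Cell).** A *cell* is a component of the graph obtained from $G$ by deleting the edges of $Z$.

A cell is a good component or a single vertex. Every cell is therefore a tree with at most $L$ vertices, and it carries at most one symbol of each relevant level-1 block.

## V. An Algorithm for Scheduling

### A. Choosing the connections

Root a cell at any vertex, and read each of its edges at the endpoint farther from the root. This delivers all its packets and leaves the root unused. Every cell thus has one spare step, which may be chosen freely.

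Level 1 uses only these spare steps. Higher levels take over whole cells, and the packets they displace must be served again. The output maintains a stash of packets, each of which has a level and holds at most one recovery set.

> **Algorithm: Selection of connections at one output**
>
> Put the packets of $Z$ in the stash at level 1, holding nothing. Set $U_1=\dots=U_J=\emptyset$. While some stash packet $x$ holds nothing, let $j$ be its level and do the following.
>
> 1. If $U_j$ blocks $x$ at level $j$, *promote* $x$ to level $j+1$.
> 2. Otherwise, $x$ *claims* a level-$j$ recovery set $R$ disjoint from $U_j$ and now holds it. Let $\bar R$ be the union of the cells that meet $R$.
>    - Every other packet holding a set that meets $\bar R$ loses that set and keeps its level.
>    - Add $\bar R$ to $U_1,\dots,U_j$.
>    - If $j\ge2$, all edges of these cells that are not yet in the stash join it at level 1, holding nothing.

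**Lemma 8.** *If the conclusions of Lemmas 6 and 7 hold, the algorithm never promotes a packet from level $J$, and it stops within $(J+1)n$ iterations. The output can then decode all its packets.*

*Proof.* At all times, each cell meets at most one held set. Also, $U_j$ is a union of cells and contains every set claimed at level $j$ or higher. A claim at level $j$ therefore displaces only packets of lower levels, and at most $q_j-1$ of them.

Let $a_j$ be the number of claims made so far at level $j$. Put
$$v_j=\sum_{i\ge j}(q_i-1)a_i,\qquad v_{J+1}=0.$$
Then $|U_j|\le Lv_j$. We show by induction on the iterations that
$$v_j\le2n/q_j^2\quad\text{for all }j.\tag{3}$$

Suppose (3) holds before an iteration. At that time $|U_j|\le q_j^{-3/2}n$ for all $j$. Since $U_j$ only grows, its value at that time blocks every packet promoted from level $j$ up to and including this iteration. Let $n_j$ be the number of packets that have reached level $j$ by the end of the iteration. Lemma 6 shows that no packet leaves level $J$, and that $n_j\le n/q_j^3$ for $j\ge2$.

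Every claim at level $j$ follows either the packet's arrival at that level or its displacement by a higher level. At the end of the iteration we therefore have $a_j\le n_j+v_{j+1}$, and so
$$v_j\le q_j(n_j+v_{j+1}).\tag{4}$$

We now verify (3) downward from $j=J$. If it holds for $j+1$, then (2) gives $v_{j+1}\le8n/q_j^4$; this is also true for $j=J$. For $j\ge2$, (4) then yields
$$v_j\le n/q_j^2+8n/q_j^3\le2n/q_j^2.$$
The same calculation applies to $j=1$, because
$$n_1\le|Z|+Lv_2\le\frac n{2q_1^3}+\frac{4n}{q_1^{7/2}}\le\frac n{q_1^3}.$$
This proves (3). There are consequently at most $n$ claims and at most $Jn$ promotions.

At termination, the stash packets hold pairwise disjoint recovery sets, from which the output decodes them. Consider a cell with an edge outside the stash. No claim of level 2 or higher has touched it. It therefore meets at most one held set, which has level 1. That set comes from a relevant level-1 block, so it uses at most one vertex of the cell. Root the cell at that vertex, or anywhere if there is none, and read its edges at the remaining vertices. ∎

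### B. Achievable delay

**Theorem 3.** *For every $0<\varepsilon\le1/2$ there are $c>0$ and $n_0$ such that the following holds for every batch of load $n\ge n_0$. If the inputs use the XOR code of Section IV, which takes $2\lceil(1+\varepsilon)n\rceil$ steps, then each output can decode all its packets with probability at least $1-e^{-cn}$. Given the code and the placements, it finds its connections in time polynomial in $n$.*

*Proof.* Combine Lemmas 6, 7 and 8, noting that $J\le\log_2n$. The output examines only the at most $n$ inputs that hold its packets. The cells can be found by graph search. Each iteration inspects the lines through one point in 20 blocks of size at most $n$. ∎

**Corollary 1.** *For every fixed $s>2$ and all $N$ and $\beta$, we have $D_{\rm inter}=O(\beta+\log N)$.*

*Proof.* Choose $\varepsilon\le1/2$ with $2+3\varepsilon<s$, and let $n\ge\max\{n_0,2/\varepsilon,c^{-1}\ln(2N)\}$. With probability at least $1/2$, all $N$ outputs succeed within $(2+3\varepsilon)n$ steps. Their choices cannot conflict, since any number of outputs may listen to one input. A valid schedule thus exists for every batch of load $n$, and Lemma 1 applies. ∎

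This delay guarantee is deterministic. Before transmitting, the scheduler redraws the placements until all outputs succeed, which takes at most two draws on average.

## VI. A Lower Bound for All Codes

We now show that the logarithm cannot be removed. In any code of constant rate, many packets can be decoded cheaply only by using one of a few particular steps. We find an output for which too many packets depend on the same steps.

**Theorem 4.** *For every $s\ge1$ there are $\beta_0$ and $c'>0$ such that $D_{\rm inter}\ge c'(\beta+\log N)$ for all $N\ge2$ and $\beta\ge\beta_0$.*

*Proof.* Define the following constants, which depend only on $s$:
$$\sigma=\lceil2s\rceil,\qquad \ell=12\sigma,\qquad h=\ell(4\sigma)^\ell,$$
$$B=24h,\qquad Q=(24\sigma)^h,\qquad K=4\,h!\,(BQ)^{h+1}.$$
Put $\beta_0=2B$.

**The traffic.** Let $n=WB$ for a positive integer $W$. Divide $n$ slots into $W$ *windows* of $B$ slots. Take $W$ *teams* of $K$ inputs each, and let every input receive one packet per slot.

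For a *shift* $a\in\mathbb Z_W$, the *candidates* of window $w$ are the packets arriving during that window at team $w+a$. For every shift, and every set of its candidates with at most $B$ from each window, create an output wanting exactly that set.

There are $KW$ inputs and at most $W2^{Kn}$ outputs. Both numbers are at most $2^{(K+1)n}$. An interval of $\tau$ slots meets at most $\tau/B+2$ windows, so the traffic has burstiness $2B$.

Suppose some schedule has delay at most $n$. Then all packets are decoded within $\sigma n$ steps. We derive a contradiction.

**Many packets are fragile.** A *decoding set* of a packet is a set of steps in which the symbols of its input determine its payload. Call a packet $x$ *fragile* if some set $H_x$ of $h$ steps meets all its decoding sets of size at most $\ell$.

A packet that is not fragile has at least $h/\ell=(4\sigma)^\ell$ disjoint decoding sets of size at most $\ell$. Otherwise, the union of a maximal disjoint family could be extended to a set $H_x$.

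Following [7], sample each step independently with probability $1/(4\sigma)$. A packet that is not fragile has a decoding set inside the sample with probability at least $1-1/e>1/2$. On the other hand, $t$ symbols determine at most $t$ payloads, and the expected size of the sample is $n/4$. Hence at most $n/2$ packets at each input are not fragile.

**Many windows contain a sunflower.** It follows that each input has fragile packets in at least half the windows. Call a pair consisting of a team and a window *rich* if at least $K/4$ inputs of the team have a fragile packet in the window. The fraction $\rho$ of rich pairs satisfies $\rho+(1-\rho)/4\ge1/2$, so $\rho\ge1/3$. The shifts partition the pairs, so some shift has at least $W/3$ rich pairs. Fix this shift.

In each of its rich windows, choose $K/4$ fragile candidates from distinct inputs. By the sunflower lemma, the sets $H_x$ of some $BQ$ of them form a sunflower. Divide these packets into $B$ *lots* of $Q$ packets.

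**One output is overloaded.** Let $H$ consist of all the kernels, together with a random set containing each step independently with probability $1/(24\sigma)$. Then
$$\mathbb E|H|\le Wh+n/24=n/12.$$

Within a lot, the sets $H_x$ are disjoint outside their kernel. Each lot therefore contains a packet with $H_x\subseteq H$ with probability at least $1-(1-1/Q)^Q>1/2$. Form a set $A$ by taking one such packet from each lot that has one. Then $\mathbb E|A|\ge(W/3)B/2=n/6$. Some outcome consequently satisfies
$$|A|-|H|\ge n/12.$$

There is an output that wants exactly $A$. For $x\in A$, let $S_x$ be the set of steps in which this output listens to the input of $x$. Fixing the payloads at all other inputs shows that $S_x$ is a decoding set of $x$. The packets of $A$ belong to distinct inputs, so the sets $S_x$ are disjoint.

At most $|H|$ of these sets meet $H$. Each of the others avoids $H_x$ and so has more than $\ell$ steps. Together they have more than $\ell n/12=\sigma n$ steps, a contradiction.

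**The bound.** Take the largest multiple $n$ of $B$ with $2^{(K+1)n}\le N$. We obtain
$$D_{\rm inter}\ge\frac{\log_2N}{K+1}-B,$$
which is trivially true if there is no such positive multiple.

Finally, suppose $\beta+1$ packets arrive in the first slot at one input, all for one output. They need $\beta+1$ steps, so $D_{\rm inter}\ge(\beta+1)/s-1\ge\beta/(2s)$. Since $B\le\beta/2$, the two bounds together prove the theorem. ∎

Theorem 1, Corollary 1 and Theorem 4 give the main result.

**Theorem 5.** *For every fixed speedup $s>2$ there is a constant $\beta_0$ such that, for all $\beta\ge\beta_0$,*
$$D_{\rm inter}=\Theta(\beta+\log N),\qquad\text{whereas}\qquad D_{\rm intra}=\Omega\big(\beta+N^{1/(\lfloor s\rfloor^2-1)}\big).$$
*The implied constants depend only on $s$.*

## VII. Conclusion

At any fixed speedup above 2, and for any sufficiently large fixed burstiness, the optimal worst-case delay of a multicast crossbar is logarithmic in the number of ports. XOR coding across flows attains this order, and no zero-error code improves it. Without inter-flow coding the delay is polynomial, and a larger constant speedup only lowers the exponent.

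Three questions remain open. We do not know the least speedup at which logarithmic delay is possible. The two exponents in Theorem 1 do not coincide. Finally, the slow decay of $\eta(h)$ in Lemma 4 makes our constants very large, and a code with moderate constants would be needed to realize the gain at practical switch sizes.

## Appendix

### Proof of Lemma 4

The matrix of line constraints has the same rank over $\mathbb F_2$ as over $\mathbb F_q$. It therefore suffices to find $(1-\eta(h))q^8$ linearly independent $\mathbb F_q$-valued functions that sum to zero on every line. The monomials $z_1^{a_1}\cdots z_8^{a_8}$ with $0\le a_i<q$ are linearly independent as functions.

Among the $h$ binary positions, fix $\lfloor h/3\rfloor$ disjoint triples of consecutive positions. For all but a fraction $\eta(h)$ of the monomials, there is a triple on which all eight exponents vanish. Consider such a monomial.

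In characteristic 2, its restriction to a line with parameter $t$ is a linear combination of powers $t^b$. Here $b=b_1+\dots+b_8$, and the binary ones of $b_i$ are among those of $a_i$. The sum $\sum_{t\in\mathbb F_q}t^b$ is zero unless $b$ is a positive multiple of $q-1$.

Multiplication by 2 modulo $q-1$ rotates the $h$ binary digits. A suitable power of 2 thus moves the vanishing triple to the top, turning each $b_i$ into some $b_i'\le q/8-1$. If $b>0$, then $0<\sum_ib_i'\le q-8$, so $b$ is not a multiple of $q-1$. The monomial therefore sums to zero on every line. ∎

### Proof of Lemma 5

Choose the 20 partitions independently. For each, map the packets by a uniformly random injection into $M$ groups of $k_q$ places. Fix a family of $g\ge1$ groups and a set of $g$ packets. All groups of these packets lie in the family with probability at most $(g/M)^{20g}$.

Since $n\le q^8M$, the probability that this occurs for some family and set with $g\le20q^{-1/2}M$ is at most
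$$\sum_g\binom{20M}g\binom ng\Big(\frac gM\Big)^{20g}\le\sum_g\Big[20e^2q^8\Big(\frac gM\Big)^{18}\Big]^g\le\sum_{g\ge1}\Big(\frac{20^{19}e^2}q\Big)^g.$$
This is less than 1 for large $q$. The property is trivial for the empty family. ∎

### Proof of Lemma 7

Implied constants here depend only on $\varepsilon$. By (2), both $q_1$ and $L$ are bounded in terms of $\varepsilon$. We bound $\mathbb E|Z|$ and then prove concentration.

**Large components.** Put $\lambda=1/(1+\varepsilon/2)$. Explore the component of a wanted packet, starting from its two endpoints. To process a discovered vertex, reveal the new edges at that vertex and their other endpoints. Stop when the component is exhausted or at least $L$ edges have been found. Before each processing, at most $L$ vertices have been discovered, so at most $L$ vertices are processed.

Condition on the history before a vertex is processed. The placements at different inputs remain independent. In each phase, the undiscovered wanted packets of an input are placed uniformly among at least $P-L$ available steps. The number $\xi$ of new edges is thus a sum of independent indicators, one per input, with total mean at most $n/(P-L)\le\lambda$. Hence
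$$\mathbb E\big[\lambda^{-\xi}\mid\text{history}\big]\le e^{1-\lambda}.$$

By Markov's inequality, at least $L-1$ new edges are found with probability at most $\lambda^{-1}(\lambda e^{1-\lambda})^L$. We have $\lambda e^{1-\lambda}<1$ and $L=\lfloor\sqrt{q_1}/2\rfloor$, so this is at most $1/(4q_1^3)$ when $h_0$ is large. Components with at least $L$ edges therefore contribute at most $n/(4q_1^3)$ to $\mathbb E|Z|$.

**Small components.** Suppose a component with fewer than $L$ edges is not good. Then it contains a cycle, or a path joining the steps of two symbols of a relevant level-1 block.

A cycle with $k<L$ edges can be specified in at most $n^k$ ways, up to the choice of starting phase. It imposes $k$ equalities between disjoint pairs of placement variables. Each equality has conditional probability $O(1/n)$ given the previous ones. The expected number of such cycles is $O(1)$.

Next, fix distinct symbols $y,y'$ of a relevant level-1 block. A path with $k<L$ edges between their steps imposes $k+1$ equalities, one at each vertex. If $y$ is itself an edge of the path, it must be the first edge. This removes one equality and also one factor of $n$ from the number of choices. The same holds for $y'$ and the last edge. The remaining equalities involve disjoint pairs of variables, so in every case such a path exists with probability $O(1/n)$.

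There are at most $20nq_1^{16}=O(n)$ pairs $y,y'$. Small components thus contribute $O(1)$, and
$$\mathbb E|Z|\le n/(4q_1^3)+O(1).$$

**Concentration.** The value of $|Z|$ is determined by the phase-1 steps of the wanted packets and the steps of the symbols in relevant level-1 blocks. These are at most $(1+20q_1^8)n=O(n)$ variables. Reveal them one at a time.

Suppose one input exchanges what it sends in two steps $u,u'$ of the same phase. Every good component avoiding $u$ and $u'$ is unchanged and remains good. The exchange is reversible, so it changes $|Z|$ by at most $2L$.

Such an exchange couples the conditional distributions for any two possible values of the next variable. The Doob martingale of $|Z|$ therefore has increments at most $2L$ in absolute value. Azuma's inequality gives $\Pr[\,|Z|>n/(2q_1^3)\,]\le e^{-\Omega(n)}$. ∎
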